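# Finite-time retrieval of arbitrarily correlated patterns by a Hebbian network with nonmonotonic transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hebb's rule is usually regarded as unsuitable for correlated memories. We prove that this limitation depends on the transfer function. We study a continuous-time Hebbian network of $N$ neurons with one explicit nonmonotonic transfer function of gain $k$. The initial potentials are a stored pattern with independently flipped bits and any overlap $M\in(0,1)$. For every set of $\alpha N$ binary patterns and every $k\le1/\alpha$, the fraction of readout errors at a time bounded in terms of $M$ is $O(1/k)$ with high probability. The constant depends only on $M$, and nothing is assumed about the patterns. At $k=1/\alpha$ the fraction is $O(\alpha)$ throughout any fixed later time window. At this gain and small positive loading, the network converges to an error-free state, provided that the span of the patterns has no localized vector and the target is separated from the span of the others. For patterns generated on trees of any depth and branching, with edge correlations at most $b<1$, exact retrieval holds up to loading $c(M)(1-b^2)$. No odd nondecreasing Lipschitz transfer function gives the guarantee for arbitrary patterns, even with four patterns.

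## I. Introduction

The Hopfield network stores binary patterns by summing their outer products [1]. For independent patterns, it retrieves a number of memories proportional to the number of neurons, with a small fraction of errors [2,3].

Correlations change this conclusion, because the cross-talk from similar patterns adds coherently [4,5]. The usual remedy is to change the couplings. One can subtract a known bias or hierarchy [4,6,7], or use the projection rule, which inverts the overlap matrix of the patterns [8,9]. Results for the unmodified rule concern specified ensembles, such as Markov patterns [10], clusters [11] and noisy examples of archetypes [12].

A second remedy changes the neuron. Morita found numerically that nonmonotonic transfer raises the capacity and improves the recall of clustered patterns [13]. For independent patterns, Refs. [14,15] studied the stationary states and their error-free readout, and Ref. [16] related two-stage nonmonotonic recall to orthogonal learning. Ref. [17] developed a dynamical mean-field theory.

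Callegaris and Kabashima extended that theory to correlated blocks of fixed size [18]. They ask how much of the dynamics depends on the transfer function and on the ensemble, in particular for larger blocks and deeper hierarchies. Their formulas contain a clue. A covariance eigenvalue $\lambda_j$ contributes to the stationary noise through $\lambda_j^2/(1-\lambda_jU)^2$, where $U$ is the susceptibility. When $U$ is large and negative, the eigenvalue drops out. This suggests that a suitable neuron could be insensitive to correlations altogether.

We prove such a statement for an explicit neuron in continuous time, with the cue placed in the initial potentials. For **every** set of $\alpha N$ patterns, a random cue of any fixed positive overlap is corrected in bounded time up to an error fraction $O(\alpha)$, at gain $1/\alpha$ (Theorem 1). We know of no earlier guarantee for Hebbian couplings at extensive loading that makes no assumption on the patterns. As in Ref. [19], this retrieval is a finite-time property. Under two geometric conditions on the patterns, and at small enough loading, it becomes exact and permanent (Theorem 2). These conditions hold for tree ensembles of any depth and block size, up to a loading proportional to $1-b^2$ (Theorem 3). Odd monotonic neurons fail on explicit examples (Theorem 4).

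Section II defines the network. Section III shows that it follows a trajectory that does not depend on the stored patterns other than the target. Section IV derives the four theorems, and Section V discusses their scope. The appendices contain the remaining proofs.

## II. Associative memory with arbitrary patterns

Let $\xi^1,\dots,\xi^p\in\{-1,+1\}^N$ be the columns of a matrix $\Xi$. Repetitions are allowed. The loading $\alpha=p/N$ counts patterns, so it corresponds to $s\alpha$ in Ref. [18]. The couplings and the dynamics are

$$
J_{ij}=\frac{1-\delta_{ij}}{N}\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu,
\qquad
\dot a_i=-a_i+k\sum_jJ_{ij}f(a_j). \tag{1}
$$

Here $k>0$ is the gain, and $f$ is the odd function with

$$
f(a)=\begin{cases}
a,&0\le a\le 1/4,\\
3/8-2(a-1/2)^2,&1/4\le a\le 3/4,\\
1-a,&a\ge 3/4.
\end{cases} \tag{2}
$$

Thus $|f'|\le1$, and $f'$ is $4$-Lipschitz. We assume $\rho=k\alpha\le1$ and call $k=1/\alpha$ the *matched gain*. A linear falling branch with slope matched to the loading goes back to Ref. [14]. At matched gain, $kJ$ is the empirical correlation matrix of the patterns with its diagonal removed.

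The target is $\xi=\xi^1$. The cue $s^0$ is obtained by flipping each bit of $\xi$ with probability $(1-M)/2$, independently of the other bits and of the patterns, where $0<M<1$. Unless stated otherwise, $a(0)=s^0$. The number of readout errors is

$$
\mathcal E(t)=\#\{i:\operatorname{sign}a_i(t)\ne\xi_i\}.
$$

Define

$$
L=\frac kN\,\Xi\Xi^{\mathsf T},\qquad
\varphi(a)=a+f(a),\qquad
\psi(a)=a+\rho f(a),\qquad
H(a)=\int_a^1f.
$$

Functions act on vectors entrywise. Since $kJ=L-\rho I$, Eq. (1) reads

$$
\dot a=F(a):=Lf(a)-\psi(a). \tag{3}
$$

Both $\varphi$ and $\psi$ have slopes in $[0,2]$. The function $\varphi$ increases strictly on $[-3/4,3/4]$ and equals $1$ on $[3/4,\infty)$. The potential $H$ is even, with wells at $\pm1$, and $|H''|\le1$.

Let $\mathcal V$ be the span of the patterns, $P$ the orthogonal projector onto it, and $P_\perp=I-P$. Norms without a subscript are Euclidean, and $v_S$ denotes $v$ with its entries outside $S$ set to zero.

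Because $f$ is odd, we may multiply site $i$ by $\xi_i$. The proofs of Theorems 1 and 2 therefore take $\xi=\mathbf 1$. The cue noise $\eta=s^0-M\mathbf 1$ then has independent centered entries.

## III. Two-population dynamics

We first construct a reference trajectory with only two values of the potential. We then bound the deviation from it by a relative energy, in the manner of Ref. [20].

### A. Reference trajectory

Put $w_\pm=(1\pm M)/2$ and $r=w_-/w_+<1$. The reference assigns a potential $X$ to sites with a correct cue bit and $Y$ to the other sites. Strong negative Hebbian feedback suppresses the overlap of the output with the stored patterns, as in the novelty filter [21]. This motivates the constraint

$$
w_+f(X)+w_-f(Y)=0. \tag{4}
$$

At a given gap $g=X-Y$, Eq. (4) is the stationarity condition for

$$
h_g(x)=w_+H(x)+w_-H(x-g).
$$

**Lemma 1.** Let $g_\infty=1/(4w_+)$. For $g\in[g_\infty,2]$, the function $h_g$ has exactly one critical point $X(g)$ in $(1/2,\infty)$. This point is a $C^1$ function of $g$. The function $Y(g)=X(g)-g$ decreases strictly from $3/4$ to $-1$, and $X(2)=1$. For $g>g_\infty$ we have $\varphi(X)>\varphi(Y)$. For each $g_1\in(g_\infty,2]$ there is $\mu\in(0,1/2]$ such that

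$$
h_g(X+v)-h_g(X)\ge\mu v^2\qquad\text{for all }v\in\mathbb R,\ g\in[g_1,2]. \tag{5}
$$

Appendix A gives the proof. It is essential that Eq. (5) holds for all real $v$. This will allow the deviation to be concentrated on a few sites, which cannot be excluded for arbitrary patterns.

Let the gap evolve according to

$$
\boxed{\ \dot g=-\psi(X)+\psi(Y)=-(1-\rho)g-\rho\,[\varphi(X)-\varphi(Y)],\qquad g(0)=2.\ } \tag{6}
$$

By Lemma 1, $Y$ increases from $-1$ and reaches any level $Y_1\in(-1,3/4)$ in a time bounded in terms of $M$ and $Y_1$, uniformly in $\rho$. For $\rho=1$, the gap $g_\infty$ is a fixed point of Eq. (6). In that case $Y(t)<3/4$ for all $t$, and $Y(t)\to3/4$.

Set $\bar a_i=X$ if $s_i^0=1$, and $\bar a_i=Y$ otherwise. Then $\bar a(0)=s^0$. A quantity that equals $q_\pm$ when $s_i^0=\pm1$ can be written as

$$
w_+q_++w_-q_-+\tfrac12(q_+-q_-)\eta_i. \tag{7}
$$

Equations (4), (6) and (7) give

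$$
f(\bar a)=\beta\eta,\qquad \dot{\bar a}+\psi(\bar a)=\omega\mathbf 1, \tag{8}
$$

where $\beta=[f(X)-f(Y)]/2$ and $\omega=\dot X+\psi(X)$. Note that $|\beta|\le1$.

### B. Deviation from the reference trajectory

Randomness enters only through the following estimate, proved in Appendix B.

**Lemma 2.** Let $\chi_t$, $0\le t\le T$, be deterministic real functions with $\chi_t(0)=0$ and

$$
|\chi_t(v)-\chi_t(v')|\le K|v-v'|,\qquad |\chi_t(v)-\chi_{t'}(v)|\le K|t-t'|\,|v|.
$$

For every $\epsilon>0$ there is $C=C(K,T,\epsilon)$ such that, for every $u>0$, with probability at least $1-e^{-u}/2$,

$$
\Big|\sum_i\eta_i\chi_t(v_i)\Big|\le\epsilon\|v\|^2+C(p+u)\qquad\text{for all }v\in\mathcal V,\ t\in[0,T].
$$

**Proposition 1.** Fix $Y_1\in[1/2,3/4)$, and let $t_1$ be the time at which $Y=Y_1$. There is $C=C(M,Y_1)$ such that, for any patterns, any $k\le1/\alpha$ and any $u>0$, with probability at least $1-e^{-u}$ every solution of Eq. (3) satisfies

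$$
\boxed{\ \|P\eta\|^2+\sup_{t\le t_1}\|a(t)-\bar a(t)\|^2\le C\Big(\frac Nk+u+\|a(0)-s^0\|^2\Big).\ } \tag{9}
$$

*Proof.* Constants depend only on $M$ and $Y_1$. They bound $t_1$, as well as $\dot X,\dot Y,\dot\beta$ and $\omega$ on $[0,t_1]$. Let $\mu$ be given by Eq. (5) for the gaps visited on this interval.

Write $d=a-\bar a=v+n$, with $v=Pd$ and $n=P_\perp d$. Define

$$
b_x(y)=H(x+y)-H(x)+f(x)y,\qquad B(d)=\sum_ib_{\bar a_i}(d_i),
$$

$$
\Phi=B(d)-\beta\,\eta\cdot v+A\|n\|^2,\qquad A=1+1/\mu .
$$

We first bound $\Phi$ from below. By Eqs. (4) and (7),

$$
B(v)=\sum_i[h_g(X+v_i)-h_g(X)]+\sum_i\eta_i\chi_t(v_i),\qquad \chi_t=\tfrac12(b_X-b_Y).
$$

We have $|\chi_t'|\le g\le2$ and $|\partial_xb_x(y)|\le2|y|$, so Lemma 2 applies to $\chi_t$. Apply it also to the identity function, with $\epsilon=\mu/8$ in both cases. With probability at least $1-e^{-u}$, Eq. (5) then gives

$$
B(v)-\beta\,\eta\cdot v\ge\tfrac34\mu\|v\|^2-C(p+u).
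$$

Evaluating the bound for the identity function at $P\eta$ gives $\|P\eta\|^2\le C(p+u)$ on the same event.

The gradient of $B$ is $1$-Lipschitz and vanishes at zero. Hence

$$
B(v+n)\ge B(v)-\|v\|\|n\|-\tfrac12\|n\|^2\ge B(v)-\tfrac\mu4\|v\|^2-\big(\tfrac1\mu+\tfrac12\big)\|n\|^2 .
$$

Combining these inequalities,

$$
\Phi\ge\tfrac\mu2\|d\|^2-C(p+u). \tag{10}
$$

We next differentiate $\Phi$. Put

$$
z=f(a)-f(\bar a)+\beta P\eta,\qquad \Delta=\psi(a)-\psi(\bar a).
$$

Then $\|z\|\le\|d\|+\|P\eta\|$ and $\|\Delta\|\le2\|d\|$. Since $LP=L$, Eq. (8) gives $Lz=Lf(a)$, and so

$$
\dot d=Lz-\omega\mathbf 1-\Delta .
$$

The gradient of $\Phi$ with respect to $d$ is $-z+2An$. The vector $n$ is orthogonal to both $Lz$ and $\mathbf 1$. Therefore

$$
\dot\Phi=-z^{\mathsf T}Lz+\omega\,\mathbf 1\cdot z+(z-2An)\cdot\Delta-\dot\beta\,P\eta\cdot d+\sum_i\dot{\bar a}_i\,\partial_xb_{\bar a_i}(d_i).
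$$

Because $f'$ is $4$-Lipschitz,

$$
|\partial_xb_x(y)|=|f(x+y)-f(x)-f'(x)y|\le2y^2 . \tag{11}
$$

Thus all terms after the first two are at most $C(\|d\|^2+\|P\eta\|^2)$.

The matrix $L$ appears only in the first term, and every pattern contributes to that term with the same sign. We may therefore discard all patterns except the target:

$$
-z^{\mathsf T}Lz+\omega\,\mathbf 1\cdot z\le-\frac kN(\mathbf 1\cdot z)^2+\omega\,\mathbf 1\cdot z\le\frac{\omega^2N}{4k}. \tag{12}
$$

Using Eq. (10) and $p\le N/k$, we obtain $\dot\Phi\le C\Phi+C'(N/k+u)$. Also $\Phi(0)\le C(\|d(0)\|^2+\|P\eta\|^2)$. Gronwall's inequality and Eq. (10) prove Eq. (9). ∎

## IV. Results

### A. Retrieval of arbitrary patterns

**Theorem 1.** Fix $M\in(0,1)$. There is $C(M)$ such that the following holds for all $N$ and $p$, all patterns, all $k\le1/\alpha$ and all $u>0$. At a time $t_*\le C(M)$ that depends only on $M$ and $k\alpha$,

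$$
\mathcal E(t_*)\le C(M)\Big(\frac Nk+u\Big)
$$

with probability at least $1-e^{-u}$ over the cue. At matched gain, for every $T\ge t_*$,

$$
\sup_{t_*\le t\le T}\mathcal E(t)\le C(M,T)\,(p+u)
$$

with probability at least $1-e^{-u}$.

*Proof.* Let $t_*$ be the time at which $Y=1/2$. From then on, every entry of $\bar a$ is at least $1/2$, so $\mathcal E(t)\le4\|a(t)-\bar a(t)\|^2$. Apply Proposition 1 with $Y_1=1/2$ for the first statement. For the second, take $Y_1=Y(T)<3/4$. ∎

The readout $\operatorname{sign}(Ps^0)$ of the projection rule has error fraction $O(\alpha/M^2)$, since $Ps^0=M\xi+P\eta$. Theorem 1 attains the same order in $\alpha$ with Hebbian couplings. Equation (9) shows that it also tolerates small perturbations of the initial potentials.

The errors cannot be removed for all pattern sets. Take a $p\times p$ Hadamard matrix and repeat each row a fixed number $m$ of times, so that $\alpha=1/m$. The network splits into uncoupled groups of $m$ sites. For large $p$, a positive fraction of the groups receive a wholly correct cue, and a positive fraction receive a wholly wrong one. For any odd transfer function, $\xi_ia_i(t)$ takes opposite values in these two kinds of group.

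### B. Exact retrieval and basin of attraction

The preceding example has localized vectors in its span. For $0<\delta\le1$, call $\mathcal V$ *$\delta$-spread* if

$$
\|v_S\|\le\tfrac14\|v\|\qquad\text{for all }v\in\mathcal V,\ |S|\le\delta N. \tag{13}
$$

Equivalently, $\|Pe\|\le\|e\|/4$ for every $e$ supported on at most $\delta N$ sites. Let $\xi^\perp$ be the component of the target orthogonal to the other patterns, and put $\lambda=\|\xi^\perp\|^2/N$.

Call an equilibrium of Eq. (1) *exact* if $\xi_ia_i\ge3/4$ for every $i$. Convergence to an exact equilibrium implies $\mathcal E(t)=0$ for all large $t$.

**Theorem 2.** Suppose that the gain is matched, $\mathcal V$ is $\delta$-spread and $\lambda>0$.

(a) There is $c(M)>0$ such that, if $\alpha\le c(M)\min\{\delta,\sqrt{\delta\lambda}\}$, the trajectory from the cue converges to an exact equilibrium with probability at least $1-2e^{-c(M)\delta N}$.

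(b) There is an absolute $c>0$ such that, if $\alpha\le c\sqrt{\delta\lambda}$, every trajectory with $\|a(0)-\xi\|^2\le c\delta N$ converges to an exact equilibrium.

Neither condition bounds the largest eigenvalue of the overlap matrix. The proof uses two lemmas. The first adapts the truncation argument of Lyubarskii and Vershynin [22].

**Lemma 3.** Let $\mathcal V$ be $\delta$-spread. Let $\mathcal I$ be a set of sites with $\|v_{\mathcal I}\|\ge\|v\|/2$ for all $v\in\mathcal V$. Then every $v\in\mathcal V$ equals $Py$ for some $y$ supported on $\mathcal I$ with

$$
\|y\|\le3\|v\|,\qquad \|y\|_\infty\le3\|v\|/\sqrt{\delta N}.
$$

*Proof.* The map $v'\mapsto P(v'_{\mathcal I})$ on $\mathcal V$ is symmetric, with spectrum in $[1/4,1]$. Hence $v=Pw$, where $w=v'_{\mathcal I}$, $\|v'\|\le4\|v\|$ and $\|w\|^2=v'\cdot v\le4\|v\|^2$.

The set $S=\{i:|w_i|>\|w\|/\sqrt{\delta N}\}$ has at most $\delta N$ elements. Using Eq. (13) twice gives $\|Pw_S\|\le\|v'\|/16\le\|v\|/4$. Keep $w_{S^c}$ and repeat the construction with $Pw_S$ in place of $v$. The retained vectors sum to $y$, and the two geometric series give the bounds. ∎

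The second lemma is a stability estimate. Its Lyapunov function adds a quadratic form to an integral of the nonlinearity, as in Popov's criterion [23]. Set $\sigma=2^{-8}$.

**Lemma 4.** Suppose that the gain is matched and $\mathcal V$ is $\delta$-spread. Let $\tilde a(t)$, $t\ge t_0$, be a $C^1$ curve with all entries at least $3/4-\sigma$ and with $\int_{t_0}^\infty\|\dot{\tilde a}\|_\infty dt\le1$. Put

$$
D=\|a(t_0)-\tilde a(t_0)\|+\int_{t_0}^\infty\|\dot{\tilde a}-F(\tilde a)\|\,dt .
$$

There are absolute constants $c_0,C_0>0$ such that $D\le c_0\sqrt{\delta N}$ implies $\|a(t)-\tilde a(t)\|\le C_0D$ for all $t\ge t_0$. If, in addition, $\tilde a$ is constant and is an exact equilibrium, then $a(t)$ converges to an exact equilibrium.

*Proof.* Put $d=a-\tilde a$, $e=\varphi(a)-\varphi(\tilde a)$ and $\varepsilon=\dot{\tilde a}-F(\tilde a)$. At matched gain $\psi=\varphi$, so

$$
\dot d=L(e-d)-e-\varepsilon .
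$$

We work on a time interval where $\|d\|^2\le\sigma^2\delta N$. There the set $S=\{i:|d_i|>\sigma\}$ has at most $\delta N$ elements.

At every site, $e_i^2\le2d_ie_i$. Outside $S$ we have $e_i^2\le d_ie_i/32$, because $\varphi'\le1/32$ on $[3/4-2\sigma,\infty)$. Hence

$$
\|Pe\|^2\le2\|e_{S^c}\|^2+\tfrac18\|e_S\|^2\le\tfrac14\,d\cdot e. \tag{14}
$$

Define $Q=L(I+L)^{-1}$, so that $0\preceq Q\preceq P$. Let

$$
V=d^{\mathsf T}(I+L)^{-1}d,\qquad \tilde B=\sum_ib_{\tilde a_i}(d_i),\qquad W=\tilde B+2V.
$$

Each term of $\tilde B$ lies between $-d_i^2/2$ and $d_i^2/2$. Outside $S$ it is at least $\frac{31}{64}d_i^2$. Moreover, $\|d_S\|^2\le2\|P_\perp d\|^2+\|d\|^2/8$ and $\|P_\perp d\|^2\le V\le\|d\|^2$. It follows that

$$
\tfrac13\|d\|^2\le W\le\tfrac52\|d\|^2. \tag{15}
$$

Using $4d^{\mathsf T}Qe\le d^{\mathsf T}Qd+4e^{\mathsf T}Qe$ and Eq. (14),

$$
\dot V\le-2d^{\mathsf T}Qd+4d^{\mathsf T}Qe-2d\cdot e+2\|d\|\|\varepsilon\|
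\le-d^{\mathsf T}Qd-d\cdot e+2\|d\|\|\varepsilon\|.
$$

The gradient of $\tilde B$ in $d$ is $d-e$, and $\|d-e\|\le\|d\|$. Dropping $-(d-e)^{\mathsf T}L(d-e)$ and using Eq. (11),

$$
\dot{\tilde B}\le\|e\|^2-d\cdot e+\|d\|\|\varepsilon\|+2\|\dot{\tilde a}\|_\infty\|d\|^2 .
$$

Since $\|e\|^2\le2d\cdot e$, we obtain

$$
\dot W\le-d\cdot e-2d^{\mathsf T}Qd+5\|d\|\|\varepsilon\|+2\|\dot{\tilde a}\|_\infty\|d\|^2. \tag{16}
$$

Equations (15) and (16), with Gronwall's inequality for $\sqrt W$, give $\|d\|\le C_0D$ with an absolute $C_0\ge1$. Choosing $c_0<\sigma/C_0$ ensures that the interval extends to all $t\ge t_0$.

Now let $\tilde a$ be an exact equilibrium. By Eq. (16), $d\cdot e+2d^{\mathsf T}Qd$ is integrable in time. The trajectory is bounded, so this quantity is uniformly continuous and tends to zero. Every limit point therefore has $e=0$ and $Ld=0$, and is an exact equilibrium. Apply the first assertion with one such limit point as $\tilde a$, starting from times at which $a$ is arbitrarily close to it. This proves convergence. ∎

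*Proof of Theorem 2.* The vector $v^0=p\,\xi^\perp/\|\xi^\perp\|^2$ lies in $\mathcal V$ and satisfies

$$
Lv^0=\mathbf 1,\qquad \|v^0\|=\alpha\sqrt{N/\lambda}.
$$

For part (b), apply Lemma 3 to $v^0$, with $\mathcal I$ the set of all sites. It gives $y$ with $Ly=\mathbf 1$, $\|y\|\le3c\sqrt{\delta N}$ and $\|y\|_\infty\le3c$. For small $c$, the state $\mathbf 1-y$ is an exact equilibrium, and Lemma 4 applies.

For part (a), write $c=c(M)$ and take $u=c\delta N$. Let $\mathcal I$ be the set of sites where the cue is correct. We first verify the hypothesis of Lemma 3.

Take $\chi(x)=\min\{x^2,1\}$ and $v\in\mathcal V$ with $\|v\|^2=\delta N$. At most $\delta N$ entries of $v$ exceed one in modulus, so Eq. (13) gives $\sum_i\chi(v_i)\ge\frac{15}{16}\delta N$. By Lemma 2 with $\epsilon=1/8$, with probability at least $1-e^{-u}/2$, all such $v$ satisfy

$$
\|v_{\mathcal I}\|^2\ge\sum_i\big(w_++\tfrac12\eta_i\big)\chi(v_i)\ge\tfrac{13}{32}\delta N-C(p+u)\ge\tfrac14\delta N,
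$$

provided that $c$ is small.

Next apply Proposition 1 with $Y_1=3/4-\sigma$. Lemma 3 then provides $y^1,y^2$, supported on $\mathcal I$, with $Py^1=v^0$ and $Py^2=P\eta$. With $\epsilon=C(M)\sqrt c$, which we may make as small as needed,

$$
\|a(t_1)-\bar a(t_1)\|,\ \|y^1\|,\ \|y^2\|\le\epsilon\sqrt{\delta N},\qquad \|y^1\|_\infty,\ \|y^2\|_\infty\le\epsilon .
$$

For $t\ge t_1$, Eqs. (4) and (6) give

$$
X=1+rf(Y),\quad \dot Y=\frac{1-\varphi(Y)}{1-rf'(Y)},\quad \omega=1+rf'(Y)\dot Y,\quad \beta=-\frac{1+r}2f(Y).
$$

These are smooth functions of $Y\in[3/4-\sigma,3/4]$, and $Y$ is increasing. Hence $\omega$ and $\beta$ are bounded and have bounded total variation, with absolute constants.

Define the corrected reference

$$
\tilde a=\bar a-\omega y^1+\beta y^2 .
$$

The correction affects only sites with $\bar a_i=X\ge1$. For small $\epsilon$, these sites remain on the linear branch of $f$. Thus $\varphi(\tilde a)=\varphi(\bar a)$ and $f(\tilde a)=\beta(\eta-y^2)+\omega y^1$. It follows that $Lf(\tilde a)=\omega\mathbf 1$, and Eq. (8) gives

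$$
F(\tilde a)=\dot{\bar a},\qquad \dot{\tilde a}-F(\tilde a)=-\dot\omega\,y^1+\dot\beta\,y^2 .
$$

Consequently $\int_{t_1}^\infty\|\dot{\tilde a}\|_\infty dt\le\sigma+C\epsilon\le1$ and $D\le C\epsilon\sqrt{\delta N}$. Lemma 4 keeps $a$ within $C_0D$ of $\tilde a$ for all $t\ge t_1$.

As $t\to\infty$, we have $Y\to3/4$ and $\dot{\bar a}\to0$. So $\tilde a$ converges to an exact equilibrium $a^*$. For small $\epsilon$ and large $t$, $\|a(t)-a^*\|\le c_0\sqrt{\delta N}$. The second assertion of Lemma 4 completes the proof. ∎

### C. Hierarchically correlated patterns

Fix any finite rooted forest with $p$ leaves. Independently at each site, give the roots independent uniform signs. Give every other vertex $j$ the sign of its parent times an independent sign of mean $b_j\in[0,b]$, where $b<1$. Store the leaves.

The ensemble of Refs. [11,18] is a forest of stars with $s$ leaves each. Its covariance eigenvalues are $\lambda_+=1+(s-1)b^2$ and $\lambda_-=1-b^2$. Here the depth and the block sizes are unrestricted and may grow with $N$.

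**Theorem 3.** There are an absolute $c>0$ and, for each $M\in(0,1)$, a constant $c(M)>0$ with the following property. Suppose that the gain is matched and

$$
\boxed{\ \alpha\le c(M)\,(1-b^2).\ }
$$

Then, with probability at least $1-3e^{-c(1-b^2)N}$ over the patterns, every stored pattern is retrieved exactly. More precisely, for each choice of target, the trajectory converges to an exact equilibrium with probability at least $1-2e^{-c(M)(1-b^2)N}$ over the cue.

*Proof.* Appendix C shows that, with the stated probability, $\mathcal V$ is $c(1-b^2)$-spread and every target has $\lambda\ge(1-b^2)/2$. Apply Theorem 2(a). ∎

The order $1-b^2$ is optimal for exact equilibria at matched gain. To see this, suppose that the patterns are linearly independent. An exact equilibrium has $Lf(a)=\xi$, so $\xi\cdot f(a)=p$ and $\xi'\cdot f(a)=0$ for any other pattern $\xi'$. If $\xi$ and $\xi'$ differ on the set $S$, then

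$$
p=2\sum_{i\in S}\xi_if(a_i)\le|S|/2 .
$$

For two siblings with edge correlation $b$, this forces $\alpha\le(1-b^2)/4+o(1)$. At fixed $b$ and $\alpha\le1/2$, linear independence holds with probability tending to one. Indeed, given all other vertices, a leaf lies in the span of the other leaves with probability at most $[(1+b)/2]^{N-p}$.

### D. Failure under monotonic transfer

**Theorem 4.** Replace $kf$ in Eq. (1) by any odd, nondecreasing Lipschitz function, which may depend on $N$. Let $a(0)=a_0s^0$ with any $a_0>0$, and fix $M\in(0,1)$. Each of the following holds with probability tending to one as $N\to\infty$, uniformly in the function and in $a_0$.

(a) Let $N$ be divisible by four. Store three copies of a pattern $\zeta$, together with a target that differs from $\zeta$ at $N/4$ sites. Then $\mathcal E(t)\ge(1-M)N/9$ for all $t\ge0$.

(b) Suppose also that the function is concave on $[0,\infty)$. Store one block of $s$ descendants with edge correlation $b\in(0,1)$. There is $s_0(b,M)$ such that, if $s_0\le s\le N$, then $\mathcal E(t)\ge(1-b)(1-M)N/8$ for all $t\ge0$.

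Appendix D gives the proof. Part (a) shows that no such monotonic neuron satisfies Theorem 1. Part (b) concerns the ensemble of Ref. [18]. In a single block, sigmoidal neurons of any gain fail once the number of descendants exceeds a constant. By Theorem 3, the neuron of Eq. (2) retrieves $c(M)(1-b^2)N$ descendants exactly.

## V. Summary and discussion

With the transfer function of Eq. (2), Hebbian couplings correct a random cue in finite time, up to a small error fraction, for every pattern set at small extensive loading. Two facts remove the dependence on correlations. The other patterns only add dissipation in Eq. (12). The cue noise is averaged uniformly over their span, at a cost set by its dimension alone.

For hierarchical patterns, the two covariance eigenvalues of Ref. [18] play different roles. The large eigenvalue $\lambda_+$ defeats sigmoidal neurons but places no restriction on the nonmonotonic network. The small eigenvalue $\lambda_-$ fixes the order of the loading at which exact retrieval is possible at matched gain.

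The model differs from that of Ref. [18] in three respects. Time is continuous, the cue is placed in the potentials, and Eq. (2) replaces Morita's function. Our theorems therefore do not decide the re-entrant behavior observed there. We have not optimized the constants, and they should not be compared with numerical capacities.

For arbitrary patterns, we prove retrieval only over fixed time windows. It remains open how the lifetime of the retrieved state depends on the loading in the worst case. It would also be useful to know which bounded transfer functions admit a guarantee like Theorem 1.

## Appendix A: Proof of Lemma 1

Write $y=x-g$. At a critical point of $h_g$ we have $f(x)=-rf(y)$, and $h_g''(x)=-w_+f'(x)-w_-f'(y)$. On $[-1,1]$, Eq. (2) gives $f'^2=\min\{1,3-8|f|\}$. If a critical point has $x,y\in[-1,1]$, it follows that $f'(x)\ne0$ and $|f'(x)|\ge|f'(y)|$. In that case

$$
h_g''(x)\text{ is nonzero and has the sign of }-f'(x). \tag{A1}
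$$

**The branch.** Consider a critical point with $x>1/2$. If $x\ge3/4$, then $h_g''(x)\ge w_+-w_->0$. If $x<3/4$, then $f(y)<0$, so $y\in(-1,0)$, and Eq. (A1) gives $h_g''(x)>0$. Every critical point in $(1/2,\infty)$ is thus a nondegenerate minimum, so there is at most one. One exists because $h_g'(1/2)\le-3M/8$ and $h_g'(x)\to\infty$.

The implicit function theorem shows that $X$ is $C^1$, with $Y'=w_+f'(X)/h_g''(X)<0$. Substitution gives $(X,Y)=(1,-1)$ at $g=2$ and $(X,Y)=(1+r/4,\,3/4)$ at $g=g_\infty$.

**Global minimality.** Define $G$ on $[-1,1]$ by

$$
G(\varphi(a))=H(a)-f(a)^2/2 .
$$

The right side has derivative $-f\varphi'$. Hence $G$ is well defined, even, and strictly decreasing on $[0,1]$, with $G(1)=0$. Taylor's inequality with $H''\le1$ gives

$$
H(z)\le G(q)+(z-q)^2/2\qquad(z\in\mathbb R,\ |q|\le1), \tag{A2}
$$

with equality when $q=\varphi(z)$.

Let $g>g_\infty$, and let $x$ be a global minimizer of $h_g$. Put $q=\varphi(x)$ and $q'=\varphi(y)$, so that $q\ge q'$. Apply Eq. (A2) at $x-q-q'$ with parameter $-q'$, and at $y-q-q'$ with parameter $-q$. This yields

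$$
h_g(x-q-q')\le h_g(x)+M\,[G(q')-G(q)].
$$

Minimality therefore forces $|q|\ge|q'|$.

Suppose that $q=q'$. Then $q=\pm1$, and $x,y$ lie in the same quadratic well, so $h_g(x)\ge w_+w_-g^2/2$. However, $H(z)\le(z-1)^2/2$, with strict inequality for $z<3/4$. Since $1-w_+g<3/4$, we get $h_g(1+w_-g)<w_+w_-g^2/2$, a contradiction.

Thus $q>q'$ and $q\ge|q'|$, so $x>0$. If $x<3/4$, then $|y|\le x$, and Eq. (A1) with $h_g''(x)\ge0$ gives $x>1/2$. In either case $x=X(g)$. This proves that $X(g)$ is the unique global minimizer and that $\varphi(X)>\varphi(Y)$.

Finally, $[h_g(X+v)-h_g(X)]/v^2$ extends to a positive continuous function on $[g_1,2]\times\mathbb R$. It tends to $1/2$ as $|v|\to\infty$, uniformly in $g$. Its infimum is therefore positive, which proves Eq. (5). ∎

## Appendix B: Proof of Lemma 2

We use Dudley's tail bound [24, Theorem 8.1.6]. Suppose that a process has increments whose subgaussian norm is bounded by a metric with covering numbers $\mathcal N(\epsilon)$. Then, with probability at least $1-2e^{-x}$, its oscillation is at most

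$$
C\Big[\int_0^\infty\sqrt{\ln\mathcal N(\epsilon)}\,d\epsilon+\sqrt x\,\operatorname{diam}\Big].
$$

Let $Z(t,v)=\sum_i\eta_i\chi_t(v_i)$, so that $Z(t,0)=0$. Restrict to $v\in\mathcal V$ with $\|v\|\le R$. Hoeffding's inequality bounds the subgaussian norm of the increments by $C(\|v-v'\|+R|t-t'|)$. The covering number at scale $\epsilon R$ is at most $(1+C/\epsilon)^{p+1}$. Hence

$$
\sup|Z|\le CR\sqrt{p+x}
$$

with probability at least $1-2e^{-x}$.

Apply this with $R_j=2^j\sqrt{p+u}$ and $x_j=u+j+2$ for $j\ge0$. The failure probabilities sum to less than $e^{-u}/2$. For given $v$, let $j$ be the smallest index with $\|v\|\le R_j$. Then

$$
|Z(t,v)|\le C2^j\sqrt{j+3}\,(p+u).
$$

If $j\ge1$, we have $\|v\|^2\ge4^{j-1}(p+u)$. The displayed bound is therefore at most $\epsilon\|v\|^2+C'(p+u)$ for every $j$. ∎

## Appendix C: Geometry of tree ensembles

Put $\lambda_-=1-b^2$, and assume $\alpha\le c\lambda_-$ for a small absolute $c$.

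At one site, let $\zeta_j$ be the sign of vertex $j$, and put $\Delta_j=\zeta_j-b_j\zeta_{\mathrm{parent}(j)}$. For a root, put $b_j=0$ and $\Delta_j=\zeta_j$. With parents ordered before children, the $\Delta_j$ are martingale differences. They satisfy $|\Delta_j|\le2$ and have conditional variances $1-b_j^2$.

A linear combination of the leaves with coefficient vector $\theta$ has the form $Z=\sum_j\gamma_j\Delta_j$, where $\gamma_j=\theta_j$ at the leaves. Thus

$$
\mathbb EZ^2=\sum_j\gamma_j^2(1-b_j^2)\ge\lambda_-\|\theta\|^2 .
$$

The covariance $\Sigma$ of the leaves therefore satisfies $\Sigma\succeq\lambda_-I$. Normalize $\mathbb EZ^2=1$. Each martingale increment is then at most $2/\sqrt{\lambda_-}$ in modulus. Expanding the fourth power one increment at a time gives

$$
\mathbb EZ^4\le6+8/\sqrt{\lambda_-}+4/\lambda_-\le18/\lambda_- .
$$

**Lower bound.** Let $\tilde\Xi=\Xi\Sigma^{-1/2}$, whose rows are independent, identically distributed and isotropic. Oliveira's theorem [25] states the following for such rows, when their unit marginals have fourth moments at most $h^2$, with $h>1$. With probability at least $1-2e^{-x}$,

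$$
\tilde\Xi^{\mathsf T}\tilde\Xi/N\succeq\big(1-Ch\sqrt{(p+2x)/N}\big)I,
$$

where $C$ is absolute. Taking $h^2=18/\lambda_-$ and $x=c\lambda_-N$ gives

$$
\|\tilde\Xi\theta\|^2\ge N\|\theta\|^2/2\qquad\text{for all }\theta. \tag{C1}
$$

In particular, $\Xi^{\mathsf T}\Xi/N\succeq(\lambda_-/2)I$, so every target has $\lambda\ge\lambda_-/2$.

**Upper bound on small sets.** The Kearns–Saul inequality [26] states that a sign $\varsigma$ of mean $b_j$ satisfies

$$
\mathbb Ee^{t(\varsigma-b_j)}\le\exp\Big(\frac{t^2b_j}{2\operatorname{artanh}b_j}\Big)\qquad\text{for all real }t,
$$

where $b_j/\operatorname{artanh}b_j=1$ at $b_j=0$. This ratio is at most $C/\ln[e/(1-b_j^2)]$, and $x\ln(e/x)$ increases on $(0,1]$. Iterating conditional expectations gives

$$
\mathbb Ee^{tZ}\le e^{Kt^2/2},\qquad K=\frac{C}{\lambda_-\ln(e/\lambda_-)}.
$$

Hence $\mathbb E\exp(Z^2/4K)\le\sqrt2$.

Put $\delta=c\lambda_-$. Take a union bound over a $1/2$-net of the unit sphere, of size at most $5^p$, and over the at most $(e/\delta)^{\delta N}$ sets of size $\lfloor\delta N\rfloor$. With probability at least $1-e^{-\delta N}$, every unit $\theta$ and every $|S|\le\delta N$ satisfy

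$$
\|(\tilde\Xi\theta)_S\|^2\le CK\,[\,p+\delta N\ln(e/\delta)\,]\le C'c\ln(e/c)\,N\le N/32 .
$$

Together with Eq. (C1), this proves Eq. (13). ∎

## Appendix D: Proof of Theorem 4

In this appendix $f$ denotes the monotonic function, including its gain, and $x=f(a)$.

### 1. Four patterns

Change signs so that $\zeta=\mathbf 1$. Label the sites $1,2,3,4$ according to $(\xi_i,s_i^0)=(+,+),(+,-),(-,+),(-,-)$. Sites in one class have equal potentials. The class fractions $n_1,\dots,n_4$ converge to $3w_+/4,\ 3w_-/4,\ w_-/4,\ w_+/4$.

Put $m_+=n_1x_1+n_2x_2$ and $m_-=n_3x_3+n_4x_4$. A site with $\xi_i=\pm1$ obeys

$$
\dot a=\ell_\pm-a-\frac4Nf(a),\qquad \ell_\pm=4m_\pm+2m_\mp .
$$

Suppose that $\ell_+\ge\ell_-\ge0$ up to time $t$. Comparison for this scalar equation, together with oddness, gives

$$
a_1\ge a_3\ge|a_4|,\qquad a_1\ge|a_2|,\qquad a_2\ge a_4,\qquad a_3>0 .
$$

Since $n_4>n_3$ for large $N$, these inequalities imply

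$$
\ell_-\ge[2(n_1-n_2)-4(n_4-n_3)]\,x_1=[M/2+o(1)]\,x_1,
$$

$$
\ell_+-\ell_-\ge2\,[n_1-n_3-|n_2-n_4|]\,x_1=[\min\{2M,1\}+o(1)]\,x_1 .
$$

The same bounds hold at $t=0$. If $x_1>0$, both quantities are positive, and the supposition extends beyond $t$. If $x_1=0$, all outputs vanish and remain zero while the potentials decay.

Thus $a_3>0$ for all time. Every site of class 3 is an error, and $n_3\to(1-M)/8$. ∎

### 2. One hierarchical block

Let $\zeta$ be the ancestor, and write $\Xi=b\zeta\mathbf 1^{\mathsf T}+Z$. Given $\zeta$, the entries of $Z$ are independent, centered and bounded by two. For $s\le N$, we therefore have $\|Z\|\le C\sqrt N$ with probability at least $1-2e^{-N}$ [24, Theorem 4.4.5]. On this event,

$$
J=\frac{sb^2}N\zeta\zeta^{\mathsf T}+E,\qquad\|E\|\le C\sqrt s .
$$

With probability tending to one, $\zeta\cdot s^0/N\ge bM/2$, and at least $(1-b)(1-M)N/5$ sites have $s_i^0=\zeta_i\ne\xi_i$.

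Write $a=a_0e^{-t}s^0+A\zeta+d$, where

$$
\dot A=-A+sb^2\,\zeta\cdot x/N,\qquad\dot d=-d+Ex,\qquad A(0)=0,\quad d(0)=0 .
$$

Put $R=a_0e^{-t}+\max\{A,0\}$ and $d'=d+\min\{A,0\}\zeta$. Choose $\epsilon>0$ with $\epsilon\le bM/8$ and $\epsilon^2\le(1-b)(1-M)/20$.

Consider the initial time interval on which $\|d'\|<\epsilon R\sqrt N$. Oddness, monotonicity and concavity give, for all real $z$,

$$
f(R+z)\ge f(R)(1-2|z|/R),\qquad f(R+|z|)\le f(R)(1+|z|/R).
$$

Use the first inequality where $s_i^0=\zeta_i$. Use the second to bound $|x_i|$ at every site. This yields

$$
\zeta\cdot x/N\ge f(R)(bM/2-2\epsilon)\ge bMf(R)/4,\qquad\|x\|\le2f(R)\sqrt N .
$$

Let $\Gamma(t)=\int_0^te^{-(t-t')}f(R(t'))\,dt'$. Then

$$
A\ge sb^3M\,\Gamma/4\ge0,\qquad\|d'\|=\|d\|\le2C\sqrt{sN}\,\Gamma .
$$

For $s\ge s_0(b,M)$, these bounds give $\|d'\|\le\epsilon R\sqrt N/2$. The interval is therefore all of $[0,\infty)$.

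At a site with $s_i^0=\zeta_i$, we have $\zeta_ia_i=R+\zeta_id_i$. So at any time, at most $\epsilon^2N$ such sites have a readout different from $\zeta_i$. At least $(1/5-1/20)(1-b)(1-M)N$ errors remain. ∎
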